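# Limits on enforcing p-cycle flow partition inequalities for capacitated survivable network design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the p-cycle flow partition inequalities of Atamtürk and Rajan, who left their separation open even for a given partition of the nodes. We show that there is a sharp threshold. If one side of the partition has at most two nodes, the inequalities can be separated by minimum cuts and have a compact extended formulation. With three nodes, separation is NP-complete.

Our main results limit what can be gained by turning to stronger inequalities or to auxiliary variables. Let $N$ be the node set and $\eta$ the rounded demand across the partition. For every large fixed $\eta$, we construct networks and sets of cost vectors for which the inequalities of one three-node partition close the entire integrality gap. Any linear or semidefinite formulation that closes a fixed positive fraction of the gap for all these cost vectors has size $|N|^{\Omega(\eta)}$, not counting the original constraints. The exponent is optimal up to a constant factor. For unrestricted $\eta$, polynomial-time separation of any valid class that implies the inequalities would approximate the distance from a point to an $n$-dimensional lattice within a factor $O(n^3)$.

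*Keywords:* Survivable network design; p-cycles; Partition inequalities; Separation; Extended formulations

## 1. Introduction

In capacitated survivable network design, one buys integral capacities for the edges of a graph so that given demands can be routed, and can still be served when any one edge fails. In the p-cycle approach of Grover and Stamatelakis [14], the disrupted flow is sent around cycles on which spare capacity has been set aside. Rajan and Atamtürk [22] give a mixed-integer model, SNP, that chooses capacities, flows and directed p-cycles together.

Atamtürk and Rajan [2] strengthen SNP with *p-cycle flow partition inequalities* and *p-cycle flow subset-Q inequalities*. These extend inequalities in the capacity variables alone, such as those of Bienstock and Muratore [4]. Without survivability, the analogous flow cut-set inequalities can be separated in linear time once the partition and the commodity set are fixed [1]. For the p-cycle inequalities, no efficient method is found in [2, Section 3.4], and weaker inequalities are separated instead. The computations there use partitions with at most three nodes on one side.

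We ask how far this treatment can be improved. Hardness of separation does not answer the question, because a hard class may be implied by an easy one. The clique inequalities for stable sets, for example, are implied by a small semidefinite program [13]. We therefore consider three ways of using the inequalities of a single partition.

First, one may separate them exactly. For the flow partition inequalities this is polynomial when one side has at most two nodes (Proposition 1). For both classes it is NP-complete with three nodes (Theorem 2).

Second, one may use an extended formulation. For a three-node partition with rounded demand $\eta$, a linear formulation of size $|N|^{O(\eta)}$ implies all flow partition inequalities (Proposition 2). For large fixed $\eta$, Theorem 1 gives a matching lower bound. It holds for semidefinite formulations, with all p-cycles available, and even if the formulation only has to recover a fixed fraction of the improvement in the objective bound. The formulation may depend on the graph and the demands, but not on the costs. Improvement is measured by the fraction of the gap closed, as in [2], and not by an approximation ratio.

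Third, one may separate some other valid class that implies the flow partition inequalities. For three nodes and unrestricted $\eta$, this is at least as hard as the gap closest vector problem with factor $112n^3$ (Theorem 3).

The closest earlier hardness results that we know concern pricing p-cycles [22] and choosing the partition (see [2, Section 3]). Neither source of difficulty is needed here. Theorem 1 rests on the rank bounds of Lee et al. [17], Rothvoss [23], and Braun and Pokutta [7], and on Grigoriev's degree bound for parity equations [12]. Göös et al. [10] use parity equations to bound extension complexity, and Pelleriti and Pokutta [20] give recent exponential bounds for other problems. Eisenbrand et al. [9] study extended formulations that approximate the Gomory closure of packing problems. Our contribution is to realize parity and lattice arguments within the inequalities of one three-node partition.

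Section 2 states the model, and Section 3 treats the tractable cases. Section 4 proves the lower bound for formulations, and Section 5 those for separation. Section 6 concludes.

### Notations and assumptions

As in [2], the graph $G=(N,E)$ is complete. Each edge $[ij]$ gives two arcs $(ij)$ and $(ji)$, and its capacity is available in each direction. The edge of an arc $a$ is $[a]$, and we abbreviate $x_{[a]}$ to $x_a$. We write $v\langle H\rangle=\sum_{i\in H}v_i$. All data are rational. A point given to an algorithm is specified by listing its nonzero coordinates.

For real weights $\mu$ on a family $\mathcal T$ of sets, the *load* of an element $b$ and the weight *missed* by a set $J$ are
$$\ell_b(\mu)=\sum_{T\ni b}\mu_T,\qquad \operatorname{miss}_J(\mu)=\sum_{T\cap J=\emptyset}\mu_T .$$

## 2. Survivable network design with p-cycles

### 2.1. Mathematical formulation

A *p-cycle* is a simple directed cycle with at least three arcs. It *covers* the arc $(ij)$ if it contains $(ji)$ or has $[ij]$ as a chord. Let $\mathcal C^a$ be the set of p-cycles covering $a$. For commodity $k\in K$, let $b_i^k$ be the net supply at node $i$. SNP minimizes a nonnegative linear cost of the capacities $x$ and flows $y$ subject to
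$$\sum_j y^k_{ij}-\sum_j y^k_{ji}=b^k_i\qquad (i\in N,\ k\in K),\tag{1}$$
$$\sum_k y^k_a\le z\langle\mathcal C^a\rangle\qquad\text{for every arc }a,\tag{2}$$
$$\sum_k y^k_a+\sum_{c\ni a}z_c\le x_a\qquad\text{for every arc }a,\tag{3}$$
with $x,y,z\ge0$ and $x$ integral. Here $z_c$ is the slack on p-cycle $c$. We write $P$ for the linear programming (LP) relaxation and $\operatorname{conv}(\mathrm{SNP})$ for the convex hull of the feasible solutions.

Fix a partition $(A,B)$ of $N$. Let $AB$ be the set of arcs from $A$ to $B$, and put $m=|AB|$ and $\kappa=\min\{|A|,|B|\}$. Let $d$ be the total demand of the commodities from $A$ to $B$, and $y^A$ their total flow. Put $\eta=\lceil d\rceil$ and $r=d-\lfloor d\rfloor$. We assume $r>0$.

Let $\mathcal C^a_I$ consist of the p-cycles in $\mathcal C^a$ whose arcs in $AB$ all belong to $I$. For $a\in AB$ and $I\subseteq AB\setminus a$, the *p-cycle flow partition inequality* is
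$$y^A\langle I\rangle+z\langle\mathcal C^a_I\rangle+r\,x\langle AB\setminus I\setminus a\rangle\ge r\eta.\tag{4}$$
For $Q\subseteq AB$ with $q=|Q|\ge2$ and $I\subseteq AB\setminus Q$, the *p-cycle flow subset-Q inequality* is
$$\frac qr y^A\langle I\rangle+\frac1r\sum_{a\in Q}z\langle\mathcal C^a_I\rangle+r_qx\langle Q\rangle+(r_q+1)x\langle AB\setminus Q\setminus I\rangle\ge r_q\eta_q,\tag{5}$$
where $\eta_q=\lceil q\eta/(q-1)\rceil$ and $r_q=q\eta-(q-1)\lfloor q\eta/(q-1)\rfloor$. Both are valid for SNP [2, Propositions 2 and 3].

### 2.2. Comparison of the ways to enforce the inequalities

**Definition 1.** A *strengthening of size* $\sigma$ is a set $R\supseteq\operatorname{conv}(\mathrm{SNP})$ of the form
$$R=\{p\in P:\ \mathcal L(p,\omega)\succeq0\text{ and }\mathcal E(p,\omega)=0\text{ for some real vector }\omega\},$$
where $\mathcal L$ and $\mathcal E$ are affine and $\mathcal L$ takes values in the symmetric $\sigma\times\sigma$ matrices. It is *linear* if $\mathcal L$ is diagonal.

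Thus a linear strengthening adds $\sigma$ inequalities and any number of variables and equations. For a given cost vector, let LP and OPT be the optimal values over $P$ and over SNP. We say that $R$ *closes a fraction $\varepsilon$ of the gap* if every point of $R$ costs at least $\mathrm{LP}+\varepsilon(\mathrm{OPT}-\mathrm{LP})$.

**Definition 2.** The input of the *enforcement problem* is an instance of SNP, a partition, and a point of $P$. It is promised that the point either violates an inequality (4) of this partition or lies in $\operatorname{conv}(\mathrm{SNP})$. The task is to decide which.

A separation algorithm for any valid class that implies (4) on $P$ solves the enforcement problem. Table 1 summarizes our results.

**Table 1.** Inequalities (4) for a given partition.

| | $\kappa\le2$ | $\kappa=3$ |
|---|---|---|
| Exact separation | $m$ minimum cuts | NP-complete, even for $\eta=1$ |
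| Size of a strengthening that implies (4) | $O(m^3)$ | $m^{\Theta(\eta)}$ in the worst case, for large fixed $\eta$ |
| Enforcement | polynomial | polynomial for fixed $\eta$; lattice-hard in general |

## 3. Tractable cases

Fix $a\in AB$, and let $\mathcal S$ be the family of nonempty subsets of $AB\setminus a$ with at most $\kappa$ members. For a p-cycle in $\mathcal C^a$, its arcs in $AB$ form a member of $\mathcal S$ and have distinct tails and distinct heads. Let $\mu^a_T$ be the total slack on the p-cycles in $\mathcal C^a$ for which this member is $T$, plus $y^A_b$ if $T=\{b\}$. With $J=AB\setminus I\setminus a$, inequality (4) becomes
$$\operatorname{miss}_J(\mu^a)+r\,x\langle J\rangle\ge r\eta.\tag{6}$$
Constraint (1) gives $y^A\langle AB\rangle\ge d$. By (2) and (3), every point of $P$ therefore satisfies
$$\mu^a\langle\mathcal S\rangle\ge d,\qquad \ell_b(\mu^a)\le x_b\quad(b\in AB\setminus a).\tag{7}$$

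### 3.1. At most two nodes on one side

**Proposition 1.** *If $\kappa\le2$, the inequalities (4) of the partition can be separated by $m$ minimum cut computations. They define a linear strengthening of size $O(m^3)$.*

**Proof.** Fix $a$. Split $AB\setminus a$ into classes $S_1,S_2$ according to the end node on the smaller side. If $\mu^a_T>0$, then $T$ has at most one arc in each class.

Form a network on $AB\setminus a$, a source and a sink, with the following arcs.

- For $b\in S_1$, the arc from the source has capacity $rx_b$ and the arc to the sink has capacity $\mu^a_{\{b\}}$.
- For $b\in S_2$, these two capacities are interchanged.
- For $b\in S_1$ and $b'\in S_2$, the arc from $b$ to $b'$ has capacity $\mu^a_{\{b,b'\}}$.

The cut with source side $U$ has capacity equal to the left-hand side of (6) for $J=(S_1\setminus U)\cup(S_2\cap U)$. Hence a minimum cut gives a most violated inequality for $a$. All inequalities for $a$ hold exactly when the network admits a flow of value $r\eta$, which takes $O(m^2)$ linear constraints to express. ∎

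### 3.2. Bounded demand

**Proposition 2.** *For every partition, a linear strengthening of size $m^{O(\kappa^2\eta)}$ implies all its inequalities (4). For fixed $\kappa$ and $\eta$, the enforcement problem is solvable in polynomial time.*

**Proof.** We use a disjunctive formulation [3]. Fix $a$, and let $\Xi$ be the set of nonnegative integer vectors on $AB\setminus a$ with sum at most $3\kappa^2\eta$. For $\xi\in\Xi$ introduce $\theta_\xi\ge0$ and $\lambda^\xi\in\mathbb R_+^{\mathcal S}$, and require, for all $\xi$ and $b$,
$$\lambda^\xi\langle\mathcal S\rangle=d\theta_\xi,\quad \ell_b(\lambda^\xi)\le\theta_\xi\xi_b,\quad \sum_\xi\theta_\xi=1,\quad \sum_\xi\theta_\xi\xi_b\le x_b,\quad \sum_\xi\lambda^\xi\le\mu^a.\tag{8}$$
These systems, taken for all $a$, have the stated size.

For validity, take a feasible solution of SNP and consider the polytope
$$\Pi=\{\lambda\ge0:\ \lambda\langle\mathcal S\rangle=d,\ \ell_b(\lambda)\le x_b\text{ for all }b\}.$$
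By (7), it contains a point $\lambda^0\le\mu^a$. At a vertex $\lambda$ of $\Pi$ the loads sum to at most $\kappa d$. As $x$ is integral, at most $\kappa d$ load constraints with positive right-hand side are tight. So $\lambda$ has at most $1+\kappa d$ positive coordinates, and
$$\sum_b\lceil\ell_b(\lambda)\rceil\le\kappa d+\kappa(1+\kappa d)\le3\kappa^2\eta .$$
The rounded load vector thus belongs to $\Xi$, and it is at most $x$. Write $\lambda^0$ as a convex combination of vertices and group the terms by rounded load vector. This solves (8).

For every integer $j$ we have $\max\{0,d-j\}\ge r(\eta-j)$. Hence (8) gives $\operatorname{miss}_J(\lambda^\xi)\ge r\theta_\xi(\eta-\xi\langle J\rangle)$, and summing over $\xi$ gives (6). Testing the solvability of (8) for all $a$ decides the enforcement problem. ∎

## 4. Lower bounds for extended formulations

A *test instance* consists of a graph, commodities, a partition with $|A|=3$, and a finite set of nonnegative cost vectors. Each cost vector must have a positive gap, and the inequalities (4) of the partition must close it completely.

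**Theorem 1.** *There are constants $c_0>0$ and $\eta_0$ such that the following hold for every fixed $\varepsilon\in(0,1]$.*

*(i) For each integer $\eta\ge\eta_0$, there are arbitrarily large test instances with rounded demand $\eta$ on which every strengthening that closes a fraction $\varepsilon$ of the gap for all the cost vectors has size at least $|N|^{c_0\eta}$.*

*(ii) There are arbitrarily large test instances with $\eta\le|N|$ on which every linear strengthening with this property has size $2^{\Omega(\sqrt{|N|})}$.*

The proof first turns equations into exact covers, and then turns exact covers into cost vectors for SNP.

### 4.1. Exact covers

**Definition 3.** A *triple system* $(V,\mathcal T)$ is a finite set $V$, colored with $1,2,3$, and a nonempty family $\mathcal T$ of nonempty subsets, none of which repeats a color. An *exact cover* is a set $J\subseteq V$ with $|J\cap T|=1$ for all $T\in\mathcal T$.

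Associate with $T$ the affine form $f_T=\xi\langle T\rangle-1$ in indeterminates $\xi_v$, $v\in V$. For $\theta\in\mathbb R^{\mathcal T}$,
$$\sum_T\theta_Tf_T=\sum_v\ell_v(\theta)\xi_v-\theta\langle\mathcal T\rangle.\tag{9}$$
In particular, every exact cover $J$ satisfies
$$\sum_{v\in J}\ell_v(\theta)=\theta\langle\mathcal T\rangle.\tag{10}$$

A *literal* is a binary variable $u$ or its complement $\bar u=1-u$. A *short equation* states that a sum of one, two or three literals equals 1. The *form* of an equation is its left-hand side minus its right-hand side.

**Lemma 1.** *Given a system of short equations, one can construct in polynomial time a triple system of linear size that has the variables among its elements and satisfies the following.*

*(a) For every binary solution, some exact cover contains precisely those variables that have value 1.*

*(b) After identifying $u$ with $\xi_u$, the form of each equation is a sum of at most ten terms $\pm f_T$.*

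*(c) Each variable $u$ has its own mate $u'\in V$, which is not a variable, such that $\{u,u'\}\in\mathcal T$.*

**Proof.** For each variable $u$ and color $i$, create elements $u^i$ and $\bar u^i$ of color $i$. Put $u=u^1$ and $u'=\bar u^2$. Include the six sets $\{u^i,\bar u^j\}$ with $i\ne j$, which form a hexagon. For each equation, include the set that contains the copy of color $i$ of its $i$th literal. The copies of the true literals of a solution form an exact cover, which proves (a).

Alternating sums along the hexagon express $\xi_{u^i}-\xi_u$ and $\xi_{\bar u^j}-(1-\xi_u)$ with at most three terms $\pm f_T$ each. This proves (b). ∎

A *half adder* on variables $u,v$ consists of four new variables $c,s,u^*,v^*$ and the short equations
$$\bar u+c+u^*=1,\qquad \bar v+c+v^*=1,\qquad \bar s+u^*+v^*=1.\tag{11}$$
Any values of $u,v$ extend to a solution, with $c=uv$ and $s=u+v-2c$. The first two forms minus the third give $2c+s-u-v$.

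In the networks below, $o_1,o_2,o_3$ are three additional nodes. We write $T(j)$ for the element of $T$ of color $j$, or for $o_j$ if there is none.

### 4.2. The network

The costs in SNP do not involve $z$, and every p-cycle is available. The next lemma uses demands on chords to single out the p-cycles that we need.

**Lemma 2.** *Let $(V,\mathcal T)$ be a triple system and $\eta\ge1$ an integer. There are an instance of SNP with $\Theta(|V|+|\mathcal T|)$ nodes, a partition with $|A|=3$ and $d=\eta-\frac12$, an identification of $V$ with a subset of $AB$, a linear function $\Phi(x,y)$ with nonnegative coefficients, and a number $\Phi_0$, with the following properties.*

*(a) For every $\mu\in\frac12\mathbb Z_+^{\mathcal T}$ with $\mu\langle\mathcal T\rangle=d$, there is a feasible solution $p_\mu$ with $\Phi=\Phi_0$ and $x_v=\lceil\ell_v(\mu)\rceil$ for all $v\in V$. Together these solutions use at most $2|\mathcal T|$ p-cycles.*

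*(b) For every exact cover $J$, the minimum of $\Phi+x\langle J\rangle$ over $P$ is $\Phi_0+d$. After adding (4), the minimum is $\Phi_0+\eta$, which is also the optimum of SNP.*

**Proof.** Let $\mathcal T=\{T_1,\dots,T_L\}$. Define a digraph $\Gamma$ with nodes $s_1,s_2,s_3$, nodes $\psi_0,\dots,\psi_L$, and a *switch* $\alpha_{ij},\beta_{ij},\gamma_{ij}$ for each $1\le i\le L$ and $1\le j\le3$. With $s_4=\psi_0$, its arcs are
$$\alpha_{ij}\leftrightarrow\beta_{ij}\leftrightarrow\gamma_{ij},\qquad s_j\to\alpha_{ij},\qquad\gamma_{ij}\to s_{j+1},$$
$$\psi_{i-1}\to\psi_i,\qquad\psi_{i-1}\to\gamma_{i1},\qquad\alpha_{i1}\to\gamma_{i2},\qquad\alpha_{i2}\to\gamma_{i3},\qquad\alpha_{i3}\to\psi_i .$$

**Claim 1.** *$\Gamma$ has exactly $L$ Hamiltonian paths from $s_1$ to $\psi_L$. The $i$th uses $s_j\to\alpha_{ij}$ for $j=1,2,3$.*

*Proof.* The only neighbors of $\beta_{ij}$ are $\alpha_{ij}$ and $\gamma_{ij}$. So such a path traverses each switch consecutively, in one direction or the other. It must begin with $s_1$, a switch $(i_1,1)$, $s_2$, a switch $(i_2,2)$, $s_3$, a switch $(i_3,3)$, and $\psi_0$. Thereafter it goes from each $\psi_{i-1}$ to $\psi_i$, either directly or through all three switches with index $i$. For $i=i_1$ it must go directly, so $i_2=i_3=i_1$. For every other $i$ it must take the switches. ∎

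Next we build an undirected graph $H$, using the node tripling of Karp [16].

- Replace each node $u\ne s_1$ of $\Gamma$ by a path $u^-,u^0,u^+$, and replace $s_1$ by a single node $s_1^+$.
- Replace each arc $u\to v$ with $u\notin\{s_1,s_2,s_3\}$ by the edge $[u^+v^-]$.
- Add the *connectors* $V\cup\{o_1,o_2,o_3\}$. Replace each arc $s_j\to\alpha_{ij}$ by the path $s_j^+,T_i(j),\alpha_{ij}^-$, keeping one copy of any repeated edge.
- Add a node $t$ adjacent to $s_1^+$ and to $t'=\psi_L^+$.

Let $G$ be the complete graph on the nodes of $H$. Put $A=\{s_1^+,s_2^+,s_3^+\}$ and $a=(s_1^+t)$. Identify an element $v$ of color $j$ with the arc $(s_j^+v)$. The commodities are as follows:

- $d$ units from $s_1^+$ to $t$;
- $d$ units from $t$ to $t'$, and $\frac12$ unit from $t'$ to $t$;
- $\eta$ units in each direction between $t$ and each node $u^0$.

Only the first commodity crosses the partition.

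The $i$th path of Claim 1, closed through $t$, gives a p-cycle $c_i$ in $H$. It contains every $u^0$ and the arcs $(t't)$ and $(ts_1^+)$. Its arcs in $AB$ are $(s_j^+T_i(j))$ for $j=1,2,3$.

To define $p_\mu$, send each commodity on its direct arc and put $z_{c_i}=\mu_{T_i}$. Choose $i_0$ with $\mu_{T_{i_0}}\ge\frac12$, and put slack $\frac12$ on the reverse of $c_{i_0}$. Set $x_v=\lceil\ell_v(\mu)\rceil$ for $v\in V$. Give capacity $\eta$ to the other edges of $H$ and to the edges $[tu^0]$, and capacity 0 to the rest.

The $c_i$ cover $a$ and $(tt')$ with total slack $d$, and the reversed cycle covers $(t't)$. Each $[tu^0]$ is a chord of all these cycles, whose total slack is $\eta$. Thus (2) holds. Flow and slack sum to at most $\eta$ on every arc. An arc $v\in V$ carries $\ell_v(\mu)$. Its reverse carries $\frac12\le\ell_v(\mu)$ if $v\in T_{i_0}$, and nothing otherwise. Thus (3) holds, and it would still hold with $x_v=\ell_v(\mu)$.

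We now define a face $\mathcal F$ of $P$ by three successive minimizations. The lower bound at each step is attained by every $p_\mu$.

1. Minimize the sum of all flow variables. It is at least the total demand, with equality exactly when each commodity uses only its direct arc.
2. Subject to this, minimize the total capacity outside $H$. At the minimum, each $[tu^0]$ has capacity $\eta$ and the other edges outside $H$ have capacity 0. None of these edges has room for slack, so all p-cycles with positive slack lie in $H$.
3. Subject to this, minimize $x_{tt'}$. Since $t$ has degree two in $H$, the flow on $(t't)$ can be covered only by p-cycles that use $(tt')$. Hence $x_{tt'}\ge d+\frac12=\eta$.

**Claim 2.** *At a point of $\mathcal F$, every p-cycle in $\mathcal C^a$ with positive slack is one of $c_1,\dots,c_L$.*

*Proof.* Since $x_{tt'}=\eta$, the slack through $(tt')$ is at most $\frac12$ and the slack through $(t't)$ is at most $d$. The total slack through $t$ is thus at most $\eta$. Covering $(tu^0)$ requires slack $\eta$ through both $t$ and $u^0$. Consequently every p-cycle through $t$ with positive slack contains every $u^0$, and hence both edges of $H$ at $u^0$.

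If such a p-cycle covers $a$, it contains $(ts_1^+)$. Follow it from $s_1^+$. From a node $u^+\neq t'$ it proceeds, directly or through a connector, to a node $v^-$ such that $u\to v$ is an arc of $\Gamma$. It must then continue to $v^0$ and $v^+$. It therefore traces a Hamiltonian path of $\Gamma$ ending at $\psi_L$, and Claim 1 applies. ∎

We use the following standard fact. Let $\varphi,\varphi'$ be linear functions with nonnegative coefficients on a polyhedron in the nonnegative orthant. For all large $M$, the minimizers of $M\varphi+\varphi'$ are exactly the minimizers of $\varphi'$ among those of $\varphi$. This follows by comparing the finitely many vertices and extreme rays.

Two applications give a linear function of $(x,y)$ with nonnegative coefficients whose set of minimizers over $P$ is $\mathcal F$. Let $P'$ be $P$ with (4) added. It meets $\mathcal F$, as it contains the points $p_\mu$. Let $\Phi$ be so large a multiple of this function that, for every $J\subseteq V$, the minima of $\Phi+x\langle J\rangle$ over $P$ and over $P'$ are attained in $\mathcal F$. Let $\Phi_0$ be the value of $\Phi$ on $\mathcal F$. This proves (a).

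Let $J$ be an exact cover. Each $c_i$ uses an arc of $J$, so Claim 2 gives $x\langle J\rangle\ge z\langle\mathcal C^a\rangle\ge d$ on $\mathcal F$. For $I=AB\setminus J\setminus a$, both $y^A\langle I\rangle$ and $z\langle\mathcal C^a_I\rangle$ vanish on $\mathcal F$. There (4) reads $x\langle J\rangle\ge\eta$. To see that both bounds are attained, concentrate $\mu$ on one set. Then $p_\mu$ has $x\langle J\rangle=\eta$, and its version without rounding has $x\langle J\rangle=d$. This proves (b). ∎

### 4.3. Parity and rank

Call $W\subseteq V$ a *parity set* if $\xi\langle W\rangle-1$ is congruent modulo 2, coefficient by coefficient, to a sum of at most $2\eta-1$ forms $f_T$.

The *psd rank* of a matrix is the least order of positive semidefinite matrices $X_i,Y_j$ such that its entries are $\operatorname{tr}(X_iY_j)$. Requiring diagonal matrices gives the *nonnegative rank*.

**Lemma 3.** *In the instance of Lemma 2, suppose that a strengthening $R$ of size $\sigma$ closes a fraction $\varepsilon$ of the gap for the cost $\Phi+x\langle J\rangle$ of every exact cover $J$. Then the matrix $(|W\cap J|-\varepsilon)$, indexed by parity sets and exact covers, has psd rank at most $\sigma+O(|N|^3)$. If $R$ is linear, its nonnegative rank obeys the same bound.*

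**Proof.** Let $W$ be a parity set. After canceling repeated terms, its defining sum runs over a subfamily $\mathcal U\subseteq\mathcal T$. By (9), $|\mathcal U|$ is odd, and $W$ consists of the elements that lie in an odd number of members of $\mathcal U$. Put weight $\frac12$ on each member of $\mathcal U$, and add the nonnegative integer $d-|\mathcal U|/2$ to one of them. The resulting $\mu$ has total $d$, and $\lceil\ell_v(\mu)\rceil-\ell_v(\mu)$ is $\frac12$ on $W$ and 0 elsewhere.

By assumption, the affine function
$$2\,(\Phi+x\langle J\rangle-\Phi_0-d)-\varepsilon\tag{12}$$
is nonnegative on $R$. By (10), its value at $p_\mu\in R$ is $|W\cap J|-\varepsilon$.

Set $z_c=0$ for all p-cycles that no $p_\mu$ uses. Since $|K|=O(|N|)$, only $O(|N|^3)$ inequalities of $P$ remain. Append them to the diagonal of $\mathcal L$. By the factorization theorem [11,24], if a set has a semidefinite extended formulation of order $\sigma'$, any matrix of values of nonnegative affine functions at its points has psd rank at most $\sigma'+1$. The same holds for linear formulations and nonnegative rank. Apply this to (12). ∎

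**Proof of Theorem 1.** By Lemma 2, every triple system with an exact cover gives a test instance, with one cost vector for each exact cover. It remains to choose systems for which the matrix of Lemma 3 has large rank.

(i) For $g:\{0,1\}^k\to\mathbb R_+$, let $\deg_{\rm sos}g$ be the least $D$ such that $g$ is a sum of squares of functions of degree at most $D/2$. Lee et al. [17, Theorem 1.8] prove that for $n\ge2k$ the matrix $(g(w_Y))$, indexed by the $k$-subsets $Y$ of $\{1,\dots,n\}$ and by $w\in\{0,1\}^n$, has psd rank at least
$$C_g\,(n/\log n)^{(\deg_{\rm sos}g-2)/4},\qquad C_g>0.\tag{13}$$
Here $w_Y$ lists the coordinates in $Y$ in increasing order.

There is a constant $\iota>0$ such that, for all large even $\nu$, some simple cubic graph $X$ on $\nu$ nodes has $|\delta(S)|\ge\iota|S|$ whenever $|S|\le\nu/2$ [5]. Here $\delta(S)$ is the set of edges leaving $S$. Take the largest even $\nu$ with $30\nu+1\le\eta$. Give one node $i_0$ of $X$ charge 1 and the others charge 0. For a binary vector $w$ on the edges of $X$, let $\operatorname{viol}(w)$ count the nodes $i$ at which the parity of $w\langle\delta(i)\rangle$ differs from the charge. This number is odd, so $g=\operatorname{viol}-\varepsilon$ is nonnegative.

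**Claim 3** (Grigoriev [12]). $\deg_{\rm sos}g\ge\iota\nu/4$.

*Proof.* For an edge set $Z$ let $\chi_Z=(-1)^{w\langle Z\rangle}$. Define a linear functional by $\tilde E\chi_Z=(-1)^{|S\cap\{i_0\}|}$ if $Z=\delta(S)$ with $|S|<\nu/2$, and $\tilde E\chi_Z=0$ otherwise. It is well defined because $X$ is connected. We have $\tilde E1=1$ and $\tilde E\operatorname{viol}=0$, so $\tilde Eg<0$.

Among the sets with fewer than $\iota\nu/8$ edges, call two equivalent if their symmetric difference is of the form $\delta(S)$. Fix a representative of each class. By expansion, each $Z$ differs from its representative by $\delta(S_Z)$ for some $S_Z$ with $|S_Z|<\nu/4$. Thus $\tilde E(\chi_Z\chi_{Z'})$ equals $(-1)^{|S_Z\cap\{i_0\}|}(-1)^{|S_{Z'}\cap\{i_0\}|}$ for equivalent sets, and 0 otherwise. This matrix is positive semidefinite. Hence $\tilde E$ is nonnegative on squares of functions of degree less than $\iota\nu/8$, and $g$ is not a sum of such squares. ∎

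Take variables $w_1,\dots,w_n$. For every three-element set $Z\subseteq\{1,\dots,n\}$, use two half adders to compute a variable $u_Z$ equal to the parity of $w\langle Z\rangle$. Lemma 1 gives a triple system of size $\Theta(n^3)$ with an exact cover $J_w$ for each $w\in\{0,1\}^n$. Modulo 2, the form $u_Z+w\langle Z\rangle$ is a sum of at most 60 forms $f_T$.

Given $Y$ with $|Y|=3\nu/2$, identify the edges of $X$, in a fixed order, with the members of $Y$. The three edges at node $i$ form a set $Z_i$, and these sets are distinct. Let
$$W_Y=\{u_{Z_i}:i\ne i_0\}\cup\{u'_{Z_{i_0}}\}.$$
Add the forms $u_{Z_i}+w\langle Z_i\rangle$ for all $i$ and the form of the set $\{u_{Z_{i_0}},u'_{Z_{i_0}}\}$. Each $w_e$ with $e\in Y$ occurs twice, so the sum is $\xi\langle W_Y\rangle-1$ modulo 2. As $60\nu+1\le2\eta-1$, the set $W_Y$ is a parity set. Moreover, $|W_Y\cap J_w|=\operatorname{viol}(w_Y)$.

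Lemma 3, Claim 3 and (13) now give
$$\sigma+O(|N|^3)\ge C_g\,(n/\log n)^{\iota\nu/16-1/2}.$$
Since $|N|=\Theta(n^3)$ and $\nu=\Theta(\eta)$, with absolute implied constants, (i) follows for large $\eta_0$ by letting $n$ grow.

(ii) For even $n$, take a variable $w_e$ for each edge of the complete graph $K_n$. At node $i$, with incident edges $e_1,\dots,e_{n-1}$, put $u_{i1}=w_{e_1}$ and introduce the short equations
$$u_{i,j-1}+w_{e_j}+\bar u_{ij}=1\quad(2\le j\le n-1),\qquad u_{i,n-1}=1.$$
Their forms sum to $w\langle\delta(i)\rangle-1$. Every perfect matching extends to a solution, and so to an exact cover of the triple system of Lemma 1. Take $\eta=|\mathcal T|$, so that $\eta\le|N|=\Theta(n^2)$.

Summing over the nodes of an odd set $S$ shows that $\delta(S)$ is a parity set. The matrix of Lemma 3 therefore contains $(|\delta(S)\cap M|-\varepsilon)$, indexed by odd sets $S$ and perfect matchings $M$. This matrix has nonnegative rank $2^{\Omega(n)}$, by Rothvoss [23] for $\varepsilon=1$ and by Braun and Pokutta [7] for fixed $0<\varepsilon<1$. ∎

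**Remark 1** (*Tightness*). For $|A|=3$ we have $m=3(|N|-3)$. Proposition 2 thus shows that the exponent in (i) is optimal up to a constant factor. Proposition 1 shows that three nodes cannot be replaced by two.

## 5. Separation

For separation a simpler network suffices. The *basic network* of a triple system has $A=\{s_1,s_2,s_3\}$, $B=V\cup\{o_1,o_2,o_3,t\}$, and a single commodity of demand $d$ from $s_1$ to $t$. Identify an element $v$ of color $j$ with the arc $(s_jv)$. For $T\in\mathcal T$, let $c_T$ be the p-cycle
$$t\to s_1\to T(1)\to s_2\to T(2)\to s_3\to T(3)\to t .$$
It uses the arc $v\in V$ exactly when $v\in T$, and never uses its reverse. It covers $a_1=(s_1t)$, $a_2=(s_2t)$ and $(s_1s_2)$.

### 5.1. Exact separation

**Theorem 2.** *Given a point of $P$ and a partition with $|A|=3$, it is NP-complete to decide whether an inequality (4) of the partition is violated. The same is true of (5), even for points that satisfy all inequalities (4) of the partition. Both statements hold with one commodity and $\eta=1$.*

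**Proof.** Membership in NP is clear. We reduce from vertex cover [16]. Subdividing every edge of a graph twice raises its cover number by the number of edges [21] and yields a proper three-coloring. So it is NP-hard to decide whether a triple system, all of whose sets are pairs, has a *transversal* (a set meeting every member) of size at most $\tau$, where $\tau\ge1$. If a greedily chosen maximal matching has at most $\tau/2$ pairs, the answer is yes. We may therefore assume that every transversal has size at least $(\tau+1)/2$.

Let $\lambda\in\{1/(2\tau+2),\,1/(\tau+1)\}$ and $d=\lambda/(|\mathcal T|+1)$, so that $\eta=1$ and $r=d$. In the basic network, send $d/2$ on $a_1$ and $d/2$ along $s_1,s_2,t$. Put slack $d$ on every $c_T$. Set $x_v=\lambda$ for $v\in V$ and $x_{a_1}=x_{a_2}=\frac12$, and give all other edges capacity 2. All flow is covered and no arc carries more than $\lambda$, so this point is in $P$.

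Divide (4) by $d$ and write $J=AB\setminus I\setminus a$. Each $a_i\ne a$ contributes $\frac12$, whether it lies in $I$ or in $J$. A violation therefore requires $a\in\{a_1,a_2\}$. Each set missed by $J$ then contributes 1, so $J\cap V$ must be a transversal with $\lambda|J\cap V|<\frac12$. Conversely, such a transversal, taken as $J$ with $a=a_1$, gives a violation. For $\lambda=1/(2\tau+2)$ this proves the first statement. For $\lambda=1/(\tau+1)$ it shows that all inequalities (4) hold.

Keep $\lambda=1/(\tau+1)$ and consider (5). For $q=2$ its right-hand side is 0. For $q\ge3$ we have $r_q=1$, and the right-hand side is 2. An arc $a_i$ contributes at least $\frac32$ if it is in $I$, at least $\frac12$ if it is in $Q$, and 1 otherwise. In a violated inequality, therefore, neither $a_i$ is in $I$, at least one is in $Q$, and their capacity terms sum to at least 1. A set missed by $V\setminus I$ would contribute another 1 through its p-cycle, unless an arc of capacity 2 lay outside $I$, which is impossible. So $V\setminus I$ is a transversal with $\lambda|V\setminus I|<1$, that is, of size at most $\tau$.

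Conversely, given such a transversal $J$, take $Q=J\cup\{a_1,a_2\}$ and $I=AB\setminus Q$. The left-hand side of (5) is $1+\lambda|J|<2$. ∎

**Remark 2.** By Proposition 2, inequalities (4) can be enforced in polynomial time on these instances. Theorem 2 alone therefore says nothing about stronger classes.

### 5.2. Separation of stronger classes

An instance of $\mathrm{GapCVP}_\gamma$ consists of a nonsingular matrix $D\in\mathbb Z^{n\times n}$, a target $\tau\in\mathbb Z^n$ and a positive integer $\rho$. One must decide whether the Euclidean distance from $\tau$ to the lattice $\Lambda=D\mathbb Z^n$ is at most $\rho$ or greater than $\gamma\rho$, given that one of these holds. We know of no polynomial-time algorithm for any polynomial $\gamma(n)$, and lattice-based cryptography relies on the hardness of such problems [19].

**Theorem 3.** *$\mathrm{GapCVP}_{112n^3}$ reduces in deterministic polynomial time to the enforcement problem. The instances produced have $|A|=3$, one commodity, and polynomially bounded numerators and denominators.*

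A lattice point near the target will give a violated inequality. A dual lattice vector certifying that the target is far will give a convex combination of feasible solutions. The next lemma supplies both steps.

**Lemma 4.** *Let $(V,\mathcal T)$ be a triple system with $L=|\mathcal T|$, and let $\Delta\in\mathbb Q_+^V$ satisfy $\Delta\langle V\rangle<\frac12$. In the basic network with $d=L+\frac18$, define $p\in P$ by*
$$y_{a_1}=d,\qquad z_{c_T}=\bar\mu_T:=1+\frac1{2L},\qquad x_v=\ell_v(\bar\mu)+\Delta_v,$$
*with capacity $L+2$ on all other edges and no other flow or slack.*

*(a) If there is an exact cover, then $p$ violates (4).*

*(b) Suppose that some $\theta\in\mathbb R^{\mathcal T}$ has $\lceil\ell_v(\theta)\rceil-\ell_v(\theta)\le\Delta_v$ for all $v$, and that the fractional part of $\theta\langle\mathcal T\rangle$ lies in $[\frac18,\frac12]$. Then $p\in\operatorname{conv}(\mathrm{SNP})$.*

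**Proof.** (a) For an exact cover $J$, take $a=a_1$ and $I=AB\setminus J\setminus a$. The first two terms of (4) vanish. By (10), $x\langle J\rangle=L+\frac12+\Delta\langle J\rangle<L+1=\eta$.

(b) Let $\zeta$ be the fractional part, and put $\mu^0_T=1+\zeta/L$ for all $T$. The coordinates of $\mu^0-\theta$ have an integral sum. So this vector is a convex combination of integer vectors with the same sum, each obtained by rounding its coordinates up or down. Hence $\mu^0$ is a convex combination of vectors $\mu^i\in\theta+\mathbb Z^{\mathcal T}$ with $\mu^i\ge0$ and $\mu^i\langle\mathcal T\rangle=L+\zeta\in[d,\eta]$.

Each $\mu^i$ gives a feasible solution of SNP with $y_{a_1}=d$, slacks $\mu^i$, capacities
$$x_v=\lceil\ell_v(\mu^i)\rceil\le\ell_v(\mu^i)+\Delta_v\qquad(v\in V),$$
and capacity $\eta$ elsewhere. Let $p^0$ be the corresponding convex combination of these solutions.

The difference $p-p^0$ has zero flow and nonnegative slacks $\bar\mu-\mu^0$ of total less than 1. Its capacity is at least $\ell_v(\bar\mu-\mu^0)$ on $v\in V$, and is 1 elsewhere. It is therefore a recession direction of $P$. A nonempty mixed-integer hull of a rational polyhedron has the same recession cone as the polyhedron [18]. Thus $p\in\operatorname{conv}(\mathrm{SNP})$. ∎

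**Lemma 5.** *Given linear equations with integer coefficients in binary variables, one can construct in polynomial time a system of short equations with two properties. Every binary solution of the given equations extends to a solution of the new system. The form of each given equation is an integer combination of the new forms.*

**Proof.** Introduce a variable $u_0$ with the equation $u_0=1$, and use it to express the constants. Write each given equation as an equality between two sums of terms $2^ju$. On each side, process the exponents in increasing order. While two terms $2^ju$ and $2^jv$ share the current exponent, add a half adder (11) and replace them by $2^js+2^{j+1}c$.

The number of terms never changes, and each exponent processed keeps one term. The number of half adders is thus at most quadratic in the number of terms.

Each side now has at most one term per exponent. If an exponent occurs on both sides, with variables $u$ and $v$, add $u+\bar v=1$. If it occurs on one side only, with variable $u$, add $\bar u=1$. Solutions extend because binary expansions are unique. The last equations have forms $u-v$ and $-u$, and each replacement changed the form of the given equation by a multiple of $2c+s-u-v$. This gives the second property. ∎

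**Proof of Theorem 3.** Consider the $n$ equations $Du-e-\tau=0$ in integer vectors $u,e$. Substitute
$$e_i=\sum_{j\ge0:\ 2^j\le\rho}2^j(e^+_{ij}-e^-_{ij})$$
with binary variables $e^\pm_{ij}$, which we call *error bits*. Expand $u$ in the same way, with enough bits to represent every solution having $\|e\|_\infty\le\rho$. By Cramer's rule, polynomially many bits suffice. Lemmas 5 and 1 turn these equations into a triple system.

For an error bit $b=e^\pm_{ij}$ put $\lambda_b=2^j/(32n\rho)$. Then $\sum_b\lambda_b<\frac18$. Set $\Delta_b=2\lambda_b$, set $\Delta_{b'}=\lambda_b$ for the mate $b'$, and set $\Delta_v=0$ otherwise. Round these numbers up to multiples of $1/(8|V|)$. Then $\Delta\langle V\rangle<\frac38+\frac18$. The reduction outputs the network and the point $p$ of Lemma 4, whose numbers are polynomially bounded.

If $\operatorname{dist}(\tau,\Lambda)\le\rho$, the equations have a binary solution. So there is an exact cover, and $p$ violates (4).

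Suppose that $\operatorname{dist}(\tau,\Lambda)>112n^3\rho$. By Håstad's transference theorem [15], there is a vector $w\ne0$ with $w^{\mathsf T}D$ integral and
$$\zeta:=\operatorname{dist}(w^{\mathsf T}\tau,\mathbb Z)\ \ge\ \frac{\|w\|_2\operatorname{dist}(\tau,\Lambda)}{6n^2+1}\ >\ 16n\rho\,\|w\|_2 .$$
Multiply $w$ by $\pm\lfloor1/(2\zeta)\rfloor$. With the appropriate sign, the fractional part of $w^{\mathsf T}\tau$ now lies in $(\frac14,\frac12]$, and $\|w\|_2<1/(32n\rho)$.

By Lemmas 5 and 1(b), the form $w^{\mathsf T}(Du-e-\tau)$ equals $\sum_T\theta_Tf_T$ for some $\theta$. Comparing coefficients in (9) gives $\theta\langle\mathcal T\rangle=w^{\mathsf T}\tau$. It also shows that the load is integral on the bits of $u$, is at most $\lambda_b$ in absolute value on each error bit $b$, and is zero on all other elements.

For each error bit $b$, subtract $\lambda_b$ from the weight of the set $\{b,b'\}$. The load of $b$ is now in $[-2\lambda_b,0]$, the load of $b'$ is $-\lambda_b$, and the other loads are unchanged. The total weight falls by less than $\frac18$, so its fractional part lies in $[\frac18,\frac12]$. Lemma 4(b) gives $p\in\operatorname{conv}(\mathrm{SNP})$. ∎

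**Remark 3** (*Choice of assumption*). Both outcomes of the enforcement problem have short certificates. One is the violated inequality. The other is a convex combination of feasible solutions plus a recession direction, all using only the listed p-cycles. Hence the problem is not NP-hard under many-one reductions unless NP = coNP. Boyd and Pulleyblank [6] make the analogous observation for polytopes of Chvátal rank one, and Cornuéjols et al. [8] study that problem with tools from the geometry of numbers.

## 6. Concluding remarks

The separation heuristics of [2] for p-cycle flow partition inequalities can be replaced by an exact algorithm on partitions with one or two nodes on a side. At three nodes, exact separation is NP-complete. For unrestricted demand, enforcement by stronger cuts is then at least as hard as approximating lattice distances within $O(n^3)$. For large fixed $\eta$, the worst-case size of a formulation that recovers a fixed share of the gain is $|N|^{\Theta(\eta)}$.

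These are worst-case statements. The cost vectors in Theorem 1 combine zero costs with large penalties, and the gap is half a unit of capacity, so the theorem does not conflict with the computational success reported in [2]. Two questions remain open here: the correct dependence of the exponent in Proposition 2 on $\kappa$, and the complexity of separating the subset-Q inequalities (5) when $\kappa\le2$.
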